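# Normwise perturbation bounds for the LU and QR factorizations with optimal leading constants and optimal radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real matrix of order $n\ge2$ with nonsingular leading principal submatrices, and let $\rho$ be the least singular value among those of orders $1,\dots,n-1$. We prove that a perturbation $E$ with $\|E\|_F<\rho$ changes each LU factor by at most $\kappa\|E\|_F/(1-\|E\|_F/\rho)$ in the Frobenius norm, where $\kappa$ is the absolute condition number of that factor. The constant $\kappa$ and the radius $\rho$ are optimal for every $A$, and the denominator is optimal in the worst case over $A$. For $E\ne0$ the bound is strictly smaller than that of Li and Wei whenever theirs applies, and its radius can be larger by any factor. For the triangular QR factor of a matrix of full column rank, we obtain a bound with the exact first-order constant under the sole condition $\theta=\|A^\dagger\|_2\|E\|_2<1$. It grows like $\sqrt{\ln(1/(1-\theta))}$ as $\theta\to1$, and its dependence on $\theta$ is within a factor 9 of the best dimension-free one. We also determine the condition number of this factor to within a factor 3 without Kronecker products.

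## 1. INTRODUCTION

Throughout, matrices are real and $n\ge2$. Write $A_k$ for the leading principal submatrix of order $k$ of a square matrix $A$. When $A\in\mathbb R^{n\times n}$ and $A_1,\dots,A_n$ are nonsingular, $A$ has the LU factorization
$$A=LU,\tag{1.1}$$
with $L$ unit lower triangular and $U$ upper triangular. When $A\in\mathbb R^{m\times n}$ has rank $n$, it has the QR factorization
$$A=QR,\tag{1.2}$$
with $Q^TQ=I$ and $R$ upper triangular with positive diagonal. Both factorizations are unique. We ask how far the factors move when $A$ is replaced by $A+E$. A bound is called *rigorous* if no higher-order term has been dropped from it.

The classical rigorous bounds are due to Barrlund [1] for LU and to Stewart [13] and Sun [15] for QR. Their leading constants can greatly overstate the sensitivity. The true first-order constants $\kappa_L,\kappa_U,\kappa_R$, which are the norms of the derivatives of the factors, were identified by Chang and Paige [2] and by Chang, Paige and Stewart [3]. Chang and Stehlé [4] then proved rigorous bounds in terms of diagonally scaled upper estimates of these constants.

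Li and Wei [10] obtained rigorous bounds containing the constants themselves. Their main result [10, Theorem 3.1] states that
$$\|\Delta L\|_F\le\frac{2\kappa_L\|E\|_F}{1+\sqrt{1-4\kappa_L\kappa_U\|E\|_F}}\qquad\text{if }\ \kappa_L\kappa_U\|E\|_F<\tfrac14,\tag{1.3}$$
and likewise for $\Delta U$ with $\kappa_U$ in the numerator. Their QR theorem needs a condition that implies $\|A^\dagger\|_2\|E\|_F<1/(2\kappa_R)$. The admissible perturbations thus shrink as the condition numbers grow, and Li and Wei regard the stronger hypothesis as part of the price of the sharper constants. Their majorant method has since been applied to other factorizations (see, e.g., [6, 7]). We know of no later improvement of their LU and QR bounds.

In this paper we show that no such price is necessary. Put $\rho=\min_{k<n}\sigma_{\min}(A_k)$, which is the distance from $A$ to the matrices without a unique LU factorization. We prove that
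$$\|\Delta L\|_F\le\frac{\kappa_L\|E\|_F}{1-\|E\|_F/\rho},\qquad \|\Delta U\|_F\le\frac{\kappa_U\|E\|_F}{1-\|E\|_F/\rho}\qquad\text{if }\ \|E\|_F<\rho,$$
and that no smaller function of $\|E\|_F/\rho$ is valid for all $A$. For the QR factorization we prove that
$$\|\Delta R\|_F\le\kappa_R\Big(1+5\sqrt{\theta^2-2\theta-2\ln(1-\theta)}\Big)\|E\|_F\qquad\text{if }\ \theta=\|A^\dagger\|_2\|E\|_2<1 .$$
Instead of a fixed point argument, we use exact formulas for the rows and columns of the errors, and bound their nonlinear parts by the same condition number as their linear parts.

Section 2 collects notation and three lemmas. Sections 3 and 4 treat the LU and QR factorizations, with optimality results and comparisons. Section 5 concludes.

## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the Moore–Penrose inverse, and $\kappa_2(A)=\|A\|_2\|A^\dagger\|_2$. Let $e_k$ be the $k$th coordinate vector, and let $J_k=\operatorname{diag}(I_k,0)\in\mathbb R^{n\times n}$ for $0\le k\le n$.

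For $X\in\mathbb R^{n\times n}$, let $\operatorname{ut}(X)$ be its upper triangular part and $\operatorname{slt}(X)=X-\operatorname{ut}(X)$. Let $\operatorname{up}(X)$ be $\operatorname{ut}(X)$ with the diagonal halved. Then
$$\begin{gathered}\operatorname{slt}(X)e_k=(I-J_k)Xe_k,\qquad e_k^T\operatorname{ut}(X)=e_k^TX(I-J_{k-1}),\\ e_k^T\operatorname{up}(X)=e_k^TX\big(I-J_k+\tfrac12e_ke_k^T\big).\end{gathered}\tag{2.1}$$

We use two standard facts. A matrix of order $n$ has a unique LU factorization if and only if its leading principal submatrices of orders $1,\dots,n-1$ are nonsingular [9, Theorem 9.1]. The inequalities of Weyl and Mirsky [14, Chapter IV] state that the ordered singular values satisfy $|\sigma_i(X+F)-\sigma_i(X)|\le\|F\|_2$ and $\sum_i(\sigma_i(X+F)-\sigma_i(X))^2\le\|F\|_F^2$.

The first lemma is the key to the LU bounds. It allows the middle factor $M_k$ to vary arbitrarily with $k$.

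**Lemma 2.1.** *Suppose that $\sum_k\|B_kXC_k\|_F^2\le\kappa^2\|X\|_F^2$ for all $X\in\mathbb R^{n\times n}$. If $E,M_k\in\mathbb R^{n\times n}$ and $\|M_k\|_2\le\gamma$ for all $k$, then*
$$\sum_k\|B_kEM_kEC_k\|_F^2\le\kappa^2\gamma^2\|E\|_F^4 .$$

*Proof.* The Frobenius norm of an outer product is the product of the norms of its factors. Hence
$$\|B_kEM_kEC_k\|_F^2\le\gamma^2\|B_kE\|_F^2\|EC_k\|_F^2=\gamma^2\sum_{i,j}\|B_k(Ee_ie_j^TE)C_k\|_F^2 .$$
Sum over $k$ and apply the hypothesis to each matrix $X=Ee_ie_j^TE$. The result is at most $\kappa^2\gamma^2\sum_{i,j}\|Ee_i\|_2^2\|e_j^TE\|_2^2=\kappa^2\gamma^2\|E\|_F^4$. $\square$

For $0\le\theta<1$, define $\phi(\theta)\ge0$ by
$$\phi(\theta)^2=\theta^2-2\theta-2\ln(1-\theta)=2\theta^2+2\sum_{j\ge3}\theta^j/j .\tag{2.2}$$
The series gives $\phi(\theta)\ge\sqrt2\,\theta$, and $\phi(\theta)\le\frac32\theta$ for $\theta\le\frac14$.

**Lemma 2.2.** *Let $Q^TQ=I$ and $\|F\|_2\le\theta$, where $0<\theta<1$. If $Q+F=\widetilde Q(I+Z)$ is the QR factorization, then $\|Z\|_F\le\|F\|_F\,\phi(\theta)/\theta$.*

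*Proof.* Let $1+\xi_i$ be the singular values of $I+Z$, which are those of $Q+F$. Then $|\xi_i|\le\theta$ and $\sum_i\xi_i^2\le\|F\|_F^2$. Since $Z$ is triangular and $z_{kk}\ge\ln(1+z_{kk})$,
$$\begin{aligned}\|Z\|_F^2&=\|I+Z\|_F^2-n-2\operatorname{tr}Z\le\|I+Z\|_F^2-n-2\ln\det(I+Z)\\&=\sum_i\big(\xi_i^2+2\xi_i-2\ln(1+\xi_i)\big).\end{aligned}$$
The $i$th summand is $2\xi_i^2+2\sum_{j\ge3}(-\xi_i)^j/j\le\xi_i^2\phi(\theta)^2/\theta^2$. $\square$

The determinant step is the one that proves Talagrand's transportation inequality [17] for a linear triangular map. The next lemma is a familiar step in the proof of weighted Hardy inequalities; see Muckenhoupt [11].

**Lemma 2.3.** *If $t_l\ge0$, $b_l>0$ and $t_1+\dots+t_l\le b_l^2$ for $1\le l\le p$, then $\sum_{l\le p}t_l/b_l\le2b_p$.*

*Proof.* With $T_l=t_1+\dots+t_l$ and $T_0=0$, we have $t_l\le2b_l(\sqrt{T_l}-\sqrt{T_{l-1}})$. Divide by $b_l$ and sum. $\square$

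## 3. PERTURBATION BOUNDS FOR THE LU FACTORIZATION

Let $A$ be as in (1.1), and put $\widetilde A=A+E$. Suppose for now that $\widetilde A_1,\dots,\widetilde A_{n-1}$ are nonsingular, so that there is a unique LU factorization
$$\widetilde A=(L+\Delta L)(U+\Delta U).\tag{3.1}$$
For $0\le k<n$ set
$$G_k=\operatorname{diag}(A_k^{-1},0)\in\mathbb R^{n\times n},\qquad P_k=I-AG_k,\qquad N_k=I-G_kA,$$
with $G_0=0$. A tilde marks the corresponding object for $\widetilde A$.

From $A_k=L_kU_k$ we get $AG_k=LJ_kL^{-1}$, and hence
$$P_k=L(I-J_k)L^{-1},\qquad Le_k=AG_ke_k\ \ (1\le k<n),\qquad e_k^TU=e_k^TP_{k-1}A\ \ (1\le k\le n).\tag{3.2}$$
These relations do not require $U$ to be invertible, so they also hold for $\widetilde A$. With $v_k=U^{-1}e_k$ and $w_k^T=e_k^TL^{-1}$, we further have
$$G_k=U^{-1}J_kL^{-1},\qquad N_k=U^{-1}(I-J_k)U,\qquad G_ke_k=v_k,\qquad e_k^TP_{k-1}=w_k^T .$$

The derivatives of the two factors are
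$$\mathcal L(X)=L\operatorname{slt}(L^{-1}XU^{-1}),\qquad \mathcal U(X)=\operatorname{ut}(L^{-1}XU^{-1})U .$$
Let $\kappa_L$ and $\kappa_U$ be their operator norms with respect to $\|\cdot\|_F$. These are the numbers $\|Y_L\|_2$ and $\|Y_U\|_2$ of [2, 10]. By (2.1),
$$\mathcal L(X)e_k=P_kXv_k\ \ (k<n),\qquad e_k^T\mathcal U(X)=w_k^TXN_{k-1}\ \ (k\le n).\tag{3.3}$$
The last columns of $\mathcal L(X)$ and $\Delta L$ vanish.

We now derive exact counterparts of (3.3) by block elimination; related expansions appear in [5]. The formula for a difference of inverses gives
$$\widetilde G_k=G_k-G_kE\widetilde G_k=G_k-\widetilde G_kEG_k,\qquad I-\widetilde G_kE=(I+G_kE)^{-1}.\tag{3.4}$$
Therefore $\widetilde A\widetilde G_k-AG_k=P_kE\widetilde G_k$, that is, $\widetilde P_k=P_k(I-E\widetilde G_k)$. Since $\widetilde G_ke_k=(I-\widetilde G_kE)v_k$, (3.2) yields
$$\Delta L\,e_k=P_k\big(E-E\widetilde G_kE\big)v_k\qquad(1\le k<n).\tag{3.5}$$

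The first $k$ columns of $\widetilde P_k\widetilde A$ vanish, so $\widetilde P_k\widetilde AG_k=0$. The first $k$ rows of $P_k$ vanish, so $\widetilde P_kP_k=P_k$. Using also $AN_k=P_kA$, we obtain
$$\widetilde P_k\widetilde A=\widetilde P_k(A+E)N_k=P_kA+\widetilde P_kEN_k .$$
Replace $k$ by $k-1$ and take row $k$. By (3.2),
$$e_k^T\Delta U=w_k^T\big(E-E\widetilde G_{k-1}E\big)N_{k-1}\qquad(1\le k\le n).\tag{3.6}$$
These two identities lead to the main theorem.

**Theorem 3.1.** *Let $A\in\mathbb R^{n\times n}$ have nonsingular leading principal submatrices, and put $\rho=\min_{1\le k<n}\sigma_{\min}(A_k)$. If $\|E\|_2<\rho$, then $A+E$ has a unique LU factorization (3.1), and*
$$\|\Delta L-\mathcal L(E)\|_F\le\frac{\kappa_L\|E\|_F^2}{\rho-\|E\|_2},\qquad \|\Delta U-\mathcal U(E)\|_F\le\frac{\kappa_U\|E\|_F^2}{\rho-\|E\|_2}.\tag{3.7}$$
*In particular, if $\|E\|_F<\rho$, then*
$$\|\Delta L\|_F\le\frac{\kappa_L\|E\|_F}{1-\|E\|_F/\rho},\qquad \|\Delta U\|_F\le\frac{\kappa_U\|E\|_F}{1-\|E\|_F/\rho}.\tag{3.8}$$

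*Proof.* Weyl's inequality gives $\sigma_{\min}(\widetilde A_k)\ge\rho-\|E\|_2>0$ for $k<n$. Hence (3.1) exists and is unique, and $\|\widetilde G_k\|_2\le\gamma:=1/(\rho-\|E\|_2)$.

By (3.3) and (3.5), column $k$ of $\Delta L-\mathcal L(E)$ is $-P_kE\widetilde G_kEv_k$. By (3.3), the hypothesis of Lemma 2.1 holds with $B_k=P_k$, $C_k=v_k$ and $\kappa=\kappa_L$. Taking $M_k=\widetilde G_k$ gives the first bound in (3.7). The second follows from (3.6) with $B_k=w_k^T$, $C_k=N_{k-1}$ and $M_k=\widetilde G_{k-1}$.

For (3.8), add $\|\mathcal L(E)\|_F\le\kappa_L\|E\|_F$ or $\|\mathcal U(E)\|_F\le\kappa_U\|E\|_F$, and use $\|E\|_2\le\|E\|_F$. $\square$

**Theorem 3.2.** *The bounds (3.8) are optimal in the following senses.*

(a) *For every $A$ as in Theorem 3.1, neither $\kappa_L$ nor $\kappa_U$ can be replaced by a smaller number. Moreover, there is an $E$ with $\|E\|_2=\|E\|_F=\rho$ for which $A+E$ does not have a unique LU factorization.*

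(b) *Fix $n\ge2$ and $0<\eta<1$. Over all such $A$ of order $n$ and all $E$ with $\|E\|_F=\eta\rho$,*
$$\sup\frac{\|\Delta L\|_F}{\kappa_L\|E\|_F}=\sup\frac{\|\Delta U\|_F}{\kappa_U\|E\|_F}=\frac1{1-\eta}.$$

*Proof.* (a) Let $E$ tend to zero along a direction in which $\mathcal L$, or $\mathcal U$, attains its norm, and use (3.7). For the second claim, choose $k<n$ with $\sigma_{\min}(A_k)=\rho$ and subtract the last term of the singular value expansion of $A_k$.

(b) Theorem 3.1 gives the upper bounds. For $t>0$ take
$$A=\operatorname{diag}\left(I_{n-2},\begin{bmatrix}1&t\\t&1+t^2\end{bmatrix}\right),\qquad E=-\eta\,e_{n-1}e_{n-1}^T.\tag{3.9}$$
Then $\rho=1$. For $k\le n-2$, column $k$ of $\mathcal L(X)$ is $(I-J_k)Xe_k$, and column $n-1$ is $(x_{n,n-1}-tx_{n-1,n-1})e_n$. The first $n-1$ rows of $\mathcal U(X)$ are those of $\operatorname{ut}(X)$, and the last is $(w^TXw)e_n^T$ with $w=e_n-te_{n-1}$. Hence
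$$\kappa_L=\sqrt{1+t^2},\qquad 1+t^2\le\kappa_U\le\sqrt{1+(1+t^2)^2}.$$
Direct elimination gives $(\Delta L)_{n,n-1}=t\eta/(1-\eta)$ and $(\Delta U)_{nn}=-t^2\eta/(1-\eta)$. Now let $t\to\infty$. $\square$

**Remark 3.1.** Theorem 3.1 improves both the hypothesis and the conclusion of (1.3). Taking $X=e_nx^T$ and $X=xe_n^T$ in (3.3) recovers the inequalities $\kappa_L\ge\|U_{n-1}^{-1}\|_2$ and $\kappa_U\ge\|L^{-1}\|_2$ of [2]. Since $G_k=U^{-1}J_kL^{-1}$,
$$1/\rho\le\|U_{n-1}^{-1}\|_2\|L^{-1}\|_2\le\kappa_L\kappa_U .\tag{3.10}$$
Thus, if $0<\tau:=\kappa_L\kappa_U\|E\|_F<1/4$, then
$$1-\|E\|_F/\rho\ge1-\tau>\tfrac12\big(1+\sqrt{1-4\tau}\big).$$
So both bounds in (3.8) apply and are strictly smaller than those of [10, Theorem 3.1].

The gain in radius is unbounded. For the positive definite matrices (3.9), our condition is $\|E\|_F<1$, while that of (1.3) forces $\|E\|_F<\frac14(1+t^2)^{-3/2}$.

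**Remark 3.2.** Under the condition $\|L^{-1}\|_2\|U^{-1}\|_2\|E\|_F<1/4$, Chang and Stehlé [4] proved
$$\|\Delta L\|_F\le2\kappa_L'\|E\|_F,\qquad \|\Delta U\|_F\le2\kappa_U'\|E\|_F .$$
Here $\kappa'_L=\inf_D\kappa_2(LD^{-1})\|U_{n-1}^{-1}\|_2\ge\kappa_L$ and $\kappa'_U=\inf_D\kappa_2(D^{-1}U)\|L^{-1}\|_2\ge\kappa_U$, with $D$ positive diagonal. By (3.10), their condition implies $\|E\|_F<\rho/4$. Then (3.8) gives the smaller constants $\frac43\kappa_L$ and $\frac43\kappa_U$.

Their constants also work on the whole spectral ball $\|E\|_2<\rho$. The norms of $I-E\widetilde G_k$ and $I-\widetilde G_kE$ are at most $(1-\|E\|_2/\rho)^{-1}$. Also $\|P_k\|_2\le\kappa_2(LD^{-1})$ and $\|N_k\|_2\le\kappa_2(D^{-1}U)$ for every $D$. Hence (3.5) and (3.6) give
$$\|\Delta L\|_F\le\frac{\kappa_L'\|E\|_F}{1-\|E\|_2/\rho},\qquad\|\Delta U\|_F\le\frac{\kappa_U'\|E\|_F}{1-\|E\|_2/\rho}.\tag{3.11}$$

It is natural to ask whether $\kappa'_L$ in (3.11) can be replaced by an absolute multiple of $\kappa_L$. The following example shows that it cannot. Consequently, $\|E\|_F^2$ in the first bound of (3.7) cannot be replaced by an absolute multiple of $\|E\|_2\|E\|_F$.

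**Example 3.1.** Let $d\ge1$, $p=2d+1$ and $q=5d^2$. For each $(i,j)$ with $2\le i\le d+1<j\le p$, list the following five pairs of vectors in $\mathbb R^p$:
$$(e_i,e_j),\quad(e_1/\sqrt d,\ \sqrt d\,e_i),\quad(e_j,0),\quad(e_1,-e_i),\quad(e_i,-e_j).$$
Call the concatenated list $(a_l,b_l)$, $1\le l\le q$, and put $H_l=\sum_{h\le l}a_hb_h^T$. Within one group, $H_l$ takes the values
$$e_ie_j^T,\quad e_ie_j^T+e_1e_i^T,\quad e_ie_j^T+e_1e_i^T,\quad e_ie_j^T,\quad0,$$
and $e_1^TH_lXa_l$ takes the values $0,\ x_{i1}/\sqrt d,\ x_{ij},\ 0,\ 0$. So $\max_l\|H_l\|_2=1$, and the map $X\mapsto(e_1^TH_lXa_l)_l$ has norm 1.

With $V=[a_1,\dots,a_q]$, $W=[b_1,\dots,b_q]$ and $s,t>0$, define
$$L_*^{-1}=\begin{bmatrix}I&0\\s^{-1}W^T&I\end{bmatrix},\qquad U_*^{-1}=\begin{bmatrix}s^2I&sV\\0&s^2I\end{bmatrix},\qquad A=\begin{bmatrix}L_*U_*&0\\te_1^T&1\end{bmatrix}.$$
For $k<n=p+q+1$, neither $G_k$ nor $v_k$ depends on $t$, and $P_k/t\to-e_ne_1^TG_k$ as $t\to\infty$.

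Next let $s\to0$. For $k\le p$, both $G_k$ and $v_k/s$ tend to zero. For $k=p+l$, they tend to $H_l$ and $a_l$, padded with zeros. In this iterated limit, $\rho\to1$ and, by (3.3), $\kappa_L/(ts)\to1$.

Take $E=\theta J_p$ with $0<\theta<1$. By (3.4) and (3.5), the column of $\Delta L/(ts)$ belonging to the third pair of a group tends to
$$-\theta\,\big(e_i^T(I+\theta H_l)^{-1}e_j\big)e_n=\theta^2e_n .$$
There are $d^2$ such columns. In the limit, therefore, $\|E\|_2/\rho=\theta$, while
$$\frac{\|\Delta L\|_F}{\kappa_L\|E\|_F}\ge\frac{\theta d}{\sqrt{2d+1}} .$$
The right side is unbounded in $d$.

## 4. PERTURBATION BOUNDS FOR THE QR FACTORIZATION

Let $A$ be as in (1.2). The derivative of $R$ in the direction $E$ is $\mathcal R(Q^TE)$, where
$$\mathcal R(X)=\operatorname{up}(XR^{-1}+R^{-T}X^T)R=\operatorname{ut}(XR^{-1})R+\operatorname{slt}(XR^{-1})^TR .$$
Let $\kappa_R$ be the operator norm of $\mathcal R$ with respect to $\|\cdot\|_F$. It is denoted by $\|G_R\|_2$ in [10]. We first determine it up to an absolute constant.

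In this section $v_k=R^{-1}e_k$ and $r_k^T=e_k^TR$. For $0\le k\le n$, put
$$N_k=R^{-1}(I-J_k)R,\qquad g_k=\|R^{-1}J_k\|_2,\qquad s_k=\|(I-J_k)R\|_2 .$$
For $1\le k<n$, partition $R=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix}$ with $R_{11}$ of order $k$. Then $\|N_k\|_2^2=1+\|R_{11}^{-1}R_{12}\|_2^2$ and $g_ks_k=\|R_{11}^{-1}\|_2\|R_{22}\|_2$. Define
$$\mu=\max_{1\le k<n}\ \max\Big\{\sqrt{1+\|R_{11}^{-1}R_{12}\|_2^2},\ \ \|R_{11}^{-1}\|_2\|R_{22}\|_2\Big\}.\tag{4.1}$$
Since $N_0=I$, $N_n=0$ and $g_0=s_n=0$, we have $\|N_k\|_2\le\mu$ and $g_ks_k\le\mu$ for all $0\le k\le n$.

**Theorem 4.1.** *For every $A\in\mathbb R^{m\times n}$ of rank $n\ge2$, we have $\mu\le\kappa_R\le3\mu$.*

*Proof.* Put $x_i^T=e_i^TX$ and $y_{ij}=x_i^Tv_j$. By (2.1),
$$e_j^T\mathcal R(X)=x_j^TN_{j-1}+\sum_{i>j}y_{ij}r_i^T .\tag{4.2}$$
If $X=e_jx^T$, then row $j$ is $x^TN_{j-1}$, so $\kappa_R\ge\|N_{j-1}\|_2$. If $X=ux^T$ with $J_ku=0$, then row $j$ is $(x^Tv_j)u^TR$ for every $j\le k$. Maximizing over unit vectors $x$ and $u$ gives $\kappa_R\ge g_ks_k$. Thus $\kappa_R\ge\mu$.

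For the upper bound, the first terms in (4.2) form a matrix of Frobenius norm at most $\mu\|X\|_F$. To treat the second terms, fix $j<n$ and a unit vector $u$. We have $\sum_{l\ge i}(r_l^Tu)^2\le s_{i-1}^2$. Lemma 2.3, applied in the order $i=n,\dots,j+1$, gives
$$\sum_{i>j}(r_i^Tu)^2/s_{i-1}\le2s_j .$$
By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i>j}y_{ij}r_i\Big\|_2^2\le2s_j\sum_{i>j}s_{i-1}y_{ij}^2\le2\mu\sum_{i>j}s_{i-1}\frac{y_{ij}^2}{g_j}.$$
For fixed $i$ we have $\sum_{l\le j}y_{il}^2\le g_j^2\|x_i\|_2^2$. A second application of Lemma 2.3 gives $\sum_{j<i}y_{ij}^2/g_j\le2g_{i-1}\|x_i\|_2^2$. Hence
$$\sum_j\Big\|\sum_{i>j}y_{ij}r_i\Big\|_2^2\le4\mu\sum_is_{i-1}g_{i-1}\|x_i\|_2^2\le4\mu^2\|X\|_F^2 .$$
Therefore $\kappa_R\le\mu+2\mu$. $\square$

The upper estimate adapts the weight argument for Hardy's inequality [11]. General matrix-weighted Hardy inequalities are studied in [12], whose results are not used here. The block quantities in (4.1) are familiar from rank-revealing factorizations [8].

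We turn to finite perturbations. Put $\varepsilon=\|E\|_2$ and suppose that $\theta=\|A^\dagger\|_2\,\varepsilon<1$. Then $A+E$ has rank $n$ and a unique QR factorization
$$A+E=\widetilde Q(R+\Delta R),\qquad\widetilde Q=Q+\Delta Q .\tag{4.3}$$
Set $F=ER^{-1}$, $Z=\Delta R\,R^{-1}$ and $C=\widetilde Q^TQ$. Then $Q+F=\widetilde Q(I+Z)$ is a QR factorization, and $F=\Delta Q+\widetilde QZ$. Comparing Gram matrices gives
$$Z+Z^T=Q^TF+F^TQ+F^TF-Z^TZ .$$
Moreover,
$$F^TF-Z^TZ=\Delta Q^TF+Z^T\widetilde Q^T(F-\widetilde QZ)=\Delta Q^TF+Z^T(I-C).$$
Since $Z=\operatorname{up}(Z+Z^T)$, we arrive at the exact formula
$$\Delta R-\mathcal R(Q^TE)=\operatorname{up}(\Delta Q^TF)R+\operatorname{up}\big(Z^T(I-C)\big)R .\tag{4.4}$$

We need two estimates for $C$. Let a superscript $(k)$ select the first $k$ columns. Then $\|F^{(k)}\|_2\le\varepsilon g_k$, and $Q^{(k)}+F^{(k)}$ has the same range as $\widetilde Q^{(k)}$. Let $\Pi_k$ and $\widetilde\Pi_k$ be the orthogonal projectors onto the ranges of $Q^{(k)}$ and $\widetilde Q^{(k)}$.

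The matrices $(I-\Pi_k)\widetilde Q^{(k)}$ and $(I-\widetilde\Pi_k)Q^{(k)}$ both have spectral norm $(1-\sigma_{\min}^2(C_k))^{1/2}$. The latter equals $-(I-\widetilde\Pi_k)F^{(k)}$. This is the usual estimate for the angle between subspaces, and it gives
$$\|J_kC(I-J_k)\|_2\le\|(I-\Pi_k)\widetilde Q^{(k)}\|_2\le\varepsilon g_k .\tag{4.5}$$

Next, $1+z_{kk}$ is a positive eigenvalue of the triangular factor of $Q^{(k)}+F^{(k)}$. The singular values of that factor lie in $[1-\varepsilon g_k,1+\varepsilon g_k]$, so $|z_{kk}|\le\varepsilon g_k$. From $I+Z=C+\widetilde Q^TF$ we conclude that
$$|1-c_{kk}|\le\varepsilon(g_k+\|v_k\|_2).\tag{4.6}$$

**Theorem 4.2.** *Let $A\in\mathbb R^{m\times n}$ have rank $n\ge2$, and let $\theta=\|A^\dagger\|_2\|E\|_2<1$. Then $A+E$ has a unique QR factorization (4.3), and, with $\phi$ and $\mu$ as in (2.2) and (4.1),*
$$\|\Delta R-\mathcal R(Q^TE)\|_F\le5\mu\,\phi(\theta)\|E\|_F .\tag{4.7}$$
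*Consequently,*
$$\|\Delta R\|_F\le\kappa_R\|Q^TE\|_F+5\mu\,\phi(\theta)\|E\|_F\le\kappa_R\big(1+5\phi(\theta)\big)\|E\|_F .\tag{4.8}$$

*Proof.* We may assume $E\neq0$. By (2.1), row $k$ of the first term on the right of (4.4) is
$$\tfrac12(\Delta Qe_k)^TE(N_{k-1}+N_k).$$
That term therefore has Frobenius norm at most $\mu\varepsilon\|\Delta Q\|_F$.

Put $z_k=Ze_k$, so that $z_k=J_kz_k$. Row $k$ of the second term is
$$-z_k^TJ_kC(I-J_k)R+\tfrac12\big(z_k^TJ_k(I-C)e_k\big)r_k^T .\tag{4.9}$$
By (4.5), the first part has norm at most $\varepsilon g_ks_k\|z_k\|_2\le\mu\varepsilon\|z_k\|_2$.

For the second part, note that
$$\|r_k\|_2\,g_{k-1}\le s_{k-1}g_{k-1}\le\mu,\qquad\|r_k\|_2\|v_k\|_2=\|N_{k-1}-N_k\|_2\le2\mu .$$
Since $g_k^2\le g_{k-1}^2+\|v_k\|_2^2$, we also have $\|r_k\|_2\,g_k\le\sqrt5\,\mu$. Now (4.5), with $k-1$ in place of $k$, and (4.6) give
$$\|r_k\|_2^2\,\|J_k(I-C)e_k\|_2^2=\|r_k\|_2^2\Big(\|J_{k-1}Ce_k\|_2^2+(1-c_{kk})^2\Big)\le\big(1+(2+\sqrt5)^2\big)\mu^2\varepsilon^2 .$$
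As $1+(2+\sqrt5)^2<4.4^2$, the row (4.9) has norm at most $3.2\,\mu\varepsilon\|z_k\|_2$.

Using $\|\Delta Q\|_F\le\|F\|_F+\|Z\|_F$, we obtain
$$\|\Delta R-\mathcal R(Q^TE)\|_F\le\mu\varepsilon\big(\|F\|_F+4.2\|Z\|_F\big).$$
Finally, $\varepsilon\|F\|_F\le\theta\|E\|_F\le\phi(\theta)\|E\|_F/\sqrt2$, and Lemma 2.2 gives $\varepsilon\|Z\|_F\le\phi(\theta)\|E\|_F$. Since $4.2+1/\sqrt2<5$, this proves (4.7). Theorem 4.1 then gives (4.8). $\square$

For every $A$, the constant $\kappa_R$ is optimal by (4.7). The radius is also optimal, since some $E$ with $\theta=1$ makes $A+E$ rank deficient. The next theorem settles the dependence on $\theta$ up to a constant.

**Theorem 4.3.** *For $0<\theta<1$, let $\Phi(\theta)$ be the supremum of $\|\Delta R\|_F/(\kappa_R\|E\|_F)$ over all $m\ge n\ge2$, all $A\in\mathbb R^{m\times n}$ of rank $n$, and all $E$ with $\|A^\dagger\|_2\|E\|_2=\theta$. Then*
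$$\frac{\phi(\theta)}{\sqrt2\,\theta}\le\Phi(\theta)\le1+5\phi(\theta).$$
*The ratio of the two bounds is at most $1+5\sqrt2\,\theta<9$. In particular, $\Phi(\theta)$ has the exact order $\sqrt{\ln(1/(1-\theta))}$ as $\theta\to1$.*

*Proof.* The upper bound is (4.8). For the lower bound take $A=I_n$, so that $\kappa_R=\sqrt2$. Put $\beta=2\theta-\theta^2$ and $t_k=(1-\theta)^{2k/n}$. Define a unit vector $u$ by $u_k^2=(t_{k-1}-t_k)/\beta$, and let $E=-\theta uu^T$.

The triangular factor $\widetilde R$ of $A+E$ satisfies $\widetilde R^T\widetilde R=I-\beta uu^T$. The leading principal minors of this matrix are $t_1,\dots,t_n$, so every diagonal entry of $\widetilde R$ equals $(1-\theta)^{1/n}$. Hence
$$\|\Delta R\|_F^2=\|\widetilde R\|_F^2-2\operatorname{tr}\widetilde R+n=-\beta+2n\big(1-(1-\theta)^{1/n}\big),$$
which tends to $\phi(\theta)^2$ as $n\to\infty$. Since $\|E\|_F=\theta$, the lower bound follows. The estimate of the ratio uses $\phi(\theta)\ge\sqrt2\,\theta$. $\square$

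**Remark 4.1.** Put $b=\|H_R\|_2$, where $H_R$ represents the map $X\mapsto\operatorname{up}(R^{-T}XR^{-1})R$, and put $y=\kappa_R\|Q^TE\|_F+b\|E\|_F^2$. Li and Wei [10, Theorem 4.1] prove that
$$\|\Delta R\|_F\le\frac{2y}{1+\sqrt{1-4by}}\qquad\text{if }\ b\big(\kappa_R\|E\|_F+b\|E\|_F^2\big)<\tfrac14 .\tag{4.10}$$
Since $b\ge\|A^\dagger\|_2/2$ [10, (4.20)], their condition forces $\|A^\dagger\|_2\|E\|_F<1/(2\kappa_R)$. Theorem 4.2 thus enlarges the radius by a factor of at least $2\kappa_R$, and measures it in the spectral norm.

Where both results apply, they have the same first-order term, and the bound in (4.10) is at least $y+by^2$. Suppose that $\|Q^TE\|_F=\|E\|_F$, as for every square $A$, and that $\kappa_R\ge15$. Then $\theta<1/30$ and
$$by^2\ge\tfrac12\kappa_R^2\theta\|E\|_F\ge5\kappa_R\phi(\theta)\|E\|_F ,$$
so (4.8) is the smaller bound. In the remaining cases, the higher-order terms of (4.10) may be smaller than ours within its narrower range.

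**Remark 4.2.** The QR bound of Chang and Stehlé [4], in the form quoted in [10, (4.17)], is $(\sqrt6+\sqrt3)\kappa_R'\|E\|_F$. Here $\kappa_R'\ge\kappa_R$ is an infimum over diagonal scalings, and the condition is $\|A^\dagger\|_2\|E\|_F<\sqrt{3/2}-1$. In that range $\theta<1/4$, so (4.8) is at most $2.875\,\kappa_R\|E\|_F$, which is smaller.

Theorems 4.1 and 4.2 also give
$$\|\Delta R\|_F\le\mu\big(3+5\phi(\theta)\big)\|E\|_F\qquad(\theta<1).$$
This bound needs neither Kronecker products nor a choice of scaling. Its leading constant is at most three times the optimal one for every $A$.

## 5. CONCLUDING REMARKS

The first-order condition numbers of the factors $L$, $U$ and $R$ yield rigorous bounds on the largest ball around $A$ in which the factorization exists uniquely. For LU with $\|E\|_F=\eta\rho<\rho$, the worst-case amplification of the first-order bound is exactly $1/(1-\eta)$. For the triangular QR factor it is determined within a factor 9, and grows only like the square root of a logarithm. Example 3.1 shows a further difference: for $L$, unlike $R$, the amplification cannot be bounded independently of the dimension in terms of the spectral norm of $E$ relative to the radius.

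We have not determined $\Phi(\theta)$ exactly, and the constants 3 and 5 in Theorems 4.1 and 4.2 are not claimed to be optimal. Componentwise perturbations, studied in [16] and in the remaining theorems of [10], are not treated here.
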